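# Regret and fairness in multi-agent congestion control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thaker, Zaharia and Hashimoto observed that realistic delay penalties violate social concavity, the standard condition under which regret-minimizing senders reach a Nash equilibrium. We determine what regret minimization guarantees without it, for many senders with a common utility on one link. Take any smooth nondecreasing delay penalty, convex or not, that obeys a growth bound and eventually makes the link unusable. As the number of senders grows, Jain's fairness index is at least $(\theta/(2-\theta))^2-o(1)$, for an explicit constant $\theta\in(0,1]$. Under a chord condition this is asymptotically the *only* constraint on the allocation, and the attainable pairs of welfare and allocation fill the nonnegative part of an explicit ellipsoid. The condition holds for every convex penalty that makes the link unusable at twice its capacity. When it holds and $\theta<1$, the best throughput that a no-regret protocol can secure against no-regret competitors is asymptotically $(1-\sqrt{1-\theta})^2$ times the fair share, and exponential weights secures it. We also give bounds for every number of senders, and a threshold at which more delay-sensitive traffic destroys the fairness guarantee.

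## 1 Introduction

The computers that share a network link choose their own congestion-control algorithms. A fairness guarantee is therefore most useful if it rests on a property that each algorithm can have separately. Vanishing regret is a natural candidate. Even-Dar, Mansour and Nadav [9] proved that in *socially concave* games, the average play of arbitrary no-regret algorithms approaches a Nash equilibrium. The PCC Vivace protocol [8] is built on this theory.

Thaker, Zaharia and Hashimoto [22] showed that social concavity forces the penalty for delay to be nearly linear, which excludes voice, video and gaming. They found that gradient descent still behaves well in two-agent simulations, and conjectured that a wider class of utilities is tractable. Their stated aim was to tell, before deployment, whether a new algorithm will be fair. This leaves a basic question open: *if all we know about the senders is that they have no regret, how can the link end up being divided?*

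We answer this question for a single link. Suppose first that the $n$ agents have the same utility, subject to the regularity assumptions of Section 2. The answer depends on one number $\theta\in(0,1]$, which measures how far the value of a packet is from being convex in the load.

- **A guarantee for every penalty.** As $n\to\infty$, Jain's index of the throughputs is at least $(\theta/(2-\theta))^2-o(1)$. This holds even for S-shaped penalties. Equal shares are guaranteed in the limit if and only if $\theta=1$ (Theorem 1).
- **An exact converse.** Under a chord condition, which every utility simulated in [22] satisfies, every allocation with at least that index is asymptotically attainable. We determine the welfare levels that can accompany it (Theorem 1).
- **Every population size.** For the penalty $z^k$, suppose the link becomes unusable at a queueing delay of $D\le1$ time steps. The worst Jain index is then of order $1/n+D^2$, with constants depending only on $k$ (Theorem 2).
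- **The best defense.** Under the chord condition, with $\theta<1$, the largest share that a no-regret protocol can secure against no-regret competitors is $((1-\sqrt{1-\theta})^2+o(1))/n$ (Theorem 3).

Finally, we add agents who tolerate less congestion. We give a threshold on one side of which the guarantee is unchanged. On the other side, a bounded number of added agents allows all but a bounded number of the original agents to be starved (Theorem 4).

Our unfair outcomes come from senders that take turns on a common schedule. They show the limits of a regret bound, and are not claims about the trajectory of gradient descent.

Section 2 gives the model, and Section 3 defines $\theta$. Section 4 describes the no-regret outcomes. Section 5 treats competing protocols and asymmetric utilities. Proofs are in the appendices.

**Societal impact and ethics.** An operator that controls several flows can coordinate them. Such flows can each have no regret, share equally among themselves, and still starve an outside flow with the same preferences. A regret bound and a test of self-fairness are therefore not enough to show that a protocol is safe to deploy.

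## 2 Model and Definitions

We use the model of [22], with the link capacity normalized to 1.

**Network model.** At each time step, each of $n\ge2$ agents chooses a rate $x_i\in[0,M]$. The load is $S=\sum_jx_j$. Agent $i$ receives bandwidth $x_i/\max(1,S)$, and the queueing delay is $[S-1]_+$.

**Utility model.** Utility is bandwidth minus penalties for delay and loss. It can be written $u_i(x)=x_i\,p(S)$, where the value of a packet is

$$
p(S)=\begin{cases}1,&S\le1,\\[2pt] \dfrac{1+\beta}{S}-\beta-\alpha\,g(S-1),&S\ge1.\end{cases}\tag{1}
$$

Here $\alpha,\beta\ge0$. The delay penalty $g$ is nondecreasing and continuously differentiable, with $g(0)=0$ and $g'\le K_0(1+g)$ for some $K_0$. We assume that $p$ eventually becomes negative. Its unique zero $B>1$ is the *break-even load*, and $D=B-1$ is the largest tolerable delay. The rate limit is a fixed $M\ge B$.

Several results need less than Equation 1. We call $p:[0,\infty)\to\mathbb R$ *admissible* if:

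1. $p$ is nonincreasing and locally Lipschitz, with $p(0)=1$;
2. $p(B)=0$ for some $B>1$, $p$ is continuously differentiable near $B$, and $d:=-p'(B)>0$;
3. $|p'|\le K(2-p)$ almost everywhere, for some constant $K$.

Equation 1 defines an admissible function, because $2-p(S)\ge1+\alpha g(S-1)$ for $S\ge1$. We write $R(S)=Sp(S)$ for the total utility at load $S$.

**Regret.** After each step, an agent observes the total rate of the others. Its regret at time $T$ is

$$\max_{y\in[0,M]}\sum_{t\le T}\big(u_i(y,x^t_{-i})-u_i(x^t)\big).$$

An algorithm is *no-regret* if this is almost surely at most $o(T)$, whatever the others do. One example is *exponential weights*, which draws $x_i^t$ with density proportional to $\exp\big(t^{-1/2}\sum_{s<t}u_i(y,x^s_{-i})\big)$ [14].

If all agents are no-regret, then almost surely every limit point of the empirical distribution of play is a *coarse correlated equilibrium* (CCE) [19]. This is a distribution of $x$ such that

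$$U_i:=\mathbb E[x_ip(S)]\ \ge\ y\,\mathbb E\,p(S-x_i+y)\qquad\text{for all }i\text{ and }y\in[0,M].\tag{2}$$

Conversely, every finitely supported CCE is the long-run distribution of some no-regret algorithms, by a standard construction (see [17]). The agents follow a schedule that matches its frequencies up to bounded counting error. Each agent switches to exponential weights if its regret ever exceeds a fixed constant. Every CCE that we construct is finitely supported.

**Fairness and welfare.** The throughput of agent $i$ is $\tau_i=\mathbb E[x_i/\max(1,S)]$, and the welfare is $U=\sum_iU_i$. Jain's index [12] is

$$J(\tau)=\frac{(\sum_i\tau_i)^2}{n\sum_i\tau_i^2}\in[1/n,1].$$

A maximizer of $p(S)\prod_ix_i$ is a symmetric Nash equilibrium [16]. Its load $S^*$ maximizes $S^np(S)$. Hence $S^*\to B$ as $n\to\infty$, and $np(S^*)=S^*|p'(S^*)|$ for large $n$. Its welfare is therefore $(1+o(1))\,dB^2/n$. We measure a CCE against this benchmark by its *outcome* $(\omega,w)$, where

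$$\omega=\frac{nU}{dB^2},\qquad w_i=n\tau_i.$$

For $v\in\mathbb R^n$ we write $\bar v=\frac1n\sum_iv_i$ and $\|v\|^2=\frac1n\sum_iv_i^2$. A scalar added to a vector is added to each coordinate. The distance between two outcomes is $|\omega-\omega'|+\|w-w'\|$.

## 3 Distance from social concavity

Social concavity requires each utility to be convex in the other agents' rates, so it requires $p$ to be convex. Convex delay penalties work against this [22]. So does the corner of $p$ at capacity, which is present even when $g$ is linear. We measure the failure of convexity by

$$\theta=\inf_{0\le s<B}\frac{p(s)}{d\,(B-s)}\in(0,1].\tag{3}$$

Thus $\theta=1$ exactly when $p$ lies above its tangent at $B$ on $[0,B]$. Every convex admissible $p$ has $\theta=1$. The smooth function $1-(S/B)^k$, with $k\ge1$, has $\theta=1/k$.

We say that $p$ satisfies the *chord condition* if $p(s)\ge1-s/B$ on $[0,B]$. In that case the infimum in Equation 3 is attained at $s=0$, and $\theta=1/(dB)$.

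For Equation 1, the chord condition holds whenever $B\le2$ and $R$ is concave on $[1,B]$. It is immediate for $s\le1$. For $s\ge1$, concavity gives

$$p(s)\ge\frac{B-s}{s(B-1)}\ge\frac{B-s}{B}.$$

The function $R$ is concave wherever $(1+z)g(z)$ is convex. This covers all convex penalties, as well as $\log(1+z)$. It also covers S-shaped penalties that flatten only after the link has become unusable.

## 4 What regret minimization guarantees

Let $\mathcal O_n$ be the set of outcomes of CCEs with $n$ agents. Define

$$\mathcal E_n=\Big\{(\omega,w):\ w\ge0,\ \bar w=1,\ (\omega-2+\theta)^2+\theta^2\|w-1\|^2\le4(1-\theta)\Big\}.$$

**Theorem 1.** *Fix an admissible $p$ and let $n\to\infty$.*

*(a) Every point of $\mathcal O_n$ is within $o(1)$ of $\mathcal E_n$, uniformly.*

*(b) Under the chord condition, every point of $\mathcal E_n$ is also within $o(1)$ of $\mathcal O_n$, uniformly.*

*(c) With or without the chord condition, the least Jain index of a CCE tends to 1 if and only if $\theta=1$.*

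**Corollary 1.** *Let $p$ be admissible and satisfy the chord condition. A sequence of allocations $w^{(n)}\in\mathbb R^n_+$ with mean 1 is within $o(1)$ of the normalized throughputs of CCEs if and only if*

$$\liminf_{n\to\infty} J(w^{(n)})\ \ge\ \Big(\frac{\theta}{2-\theta}\Big)^2.$$

*The possible limits of $\omega$ form the interval $[\omega_-,\omega_+]$, where $\omega_\pm=(1\pm\sqrt{1-\theta})^2$.*

The corollary follows by projecting $\mathcal E_n$ onto each coordinate, since $1/J(w)=1+\|w-1\|^2$ when $\bar w=1$.

The idea of the proof is as follows. With many agents, the load must stay close to $B$. An agent that switches to a small fixed rate removes its old traffic, which raises the value of a packet. Removing $x_i$ raises it by at least about $\theta dx_i$. Under the chord condition, equality holds for an agent that sends in bursts filling the whole link. The best fixed rate then earns a quadratic function of the agent's throughput. Summing over agents bounds the second moment of the throughputs, which is what Jain's index measures.

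### 4.1 Any number of agents

Unequal outcomes do not require a large population.

**Proposition 1.** *For utilities of the form in Equation 1, suppose that $B<2$ and $R$ is concave on $[1,B]$. Then for every $n\ge2$, some CCE has unequal throughputs.*

This applies to all the symmetric two-agent games simulated in [22]. The next result shows that Jain's index remains the relevant quantity for finite $n$.

**Theorem 2.** *Consider utilities of the form in Equation 1 with $D\le1$, and any $n\ge2$.*

*(a) Every CCE has $J(\tau)\ge(224K)^{-2}$.*

*(b) Suppose that $R$ is concave on $[1,\infty)$ and $D\le1/15$. Then every vector $\tau$ with $\sum_i\tau_i=1$, $\frac1{2n}\le\tau_i\le\frac12$ and $J(\tau)\ge100D^2$ is exactly the throughput vector of a CCE.*

*(c) For $g(z)=z^k$ with $k\ge1$, the least Jain index of a CCE is $\Theta(1/n+D^2)$. The constants depend only on $k$, and not on $n$, $\alpha$ or $\beta$.*

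### 4.2 Implications

The table evaluates Corollary 1. The first three rows are the symmetric utilities simulated in [22]. The last row uses Equation 1 with the coefficients of [8].

| $g(z)$ | $\alpha$ | $\beta$ | $\theta$ | Least limiting $J$ | Limiting welfare relative to Nash |
|---|---|---|---|---|---|
| $\log(1+z)$ | 1 | 0.1 | 0.610 | 0.192 | 0.141 to 2.64 |
| $z^2$ | 1 | 0.1 | 0.316 | 0.035 | 0.030 to 3.34 |
| $z^4$ | 1 | 0.1 | 0.202 | 0.013 | 0.011 to 3.59 |
| $z$ | 900 | 11.35 | 0.0011 | $3.0\cdot10^{-7}$ | $3.0\cdot10^{-7}$ to 4.00 |

The guarantee does not vanish as agents are added. However, it is weakest for the delay-sensitive applications that motivated [22]. Also, $\omega_+<4$ for every admissible $p$. Thus no choice of no-regret algorithms prevents total utility from falling as $1/n$.

## 5 Competing with other protocols

### 5.1 Protecting one agent

In the previous section, all agents could be chosen to cooperate in an unfair outcome. A protocol designer controls one agent and wants to protect it. We say that agent 1 *can be held to* throughput $c$ if the following is true. For every no-regret algorithm of agent 1 and every $\eta>0$, there are no-regret algorithms for the other agents under which, with probability at least $1-\eta$, the upper limit of agent 1's average throughput is at most $c$. All agents still have the same utility.

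**Proposition 2.** *For utilities of the form in Equation 1, suppose that $R$ is concave on $[1,\infty)$ and $D\le1/5$. With three agents, agent 1 can be held to throughput $D$.*

As the tolerable delay shrinks, two no-regret flows can therefore starve a third, whichever no-regret algorithm it runs. With many agents we can identify the best possible defense.

**Theorem 3.** *Fix an admissible $p$ and $\varepsilon>0$, and let $\omega_-=(1-\sqrt{1-\theta})^2$. For all sufficiently large $n$:*

*(a) If agent 1 runs exponential weights and the others are no-regret, then almost surely the lower limit of its average throughput is at least $(\omega_--\varepsilon)/n$.*

*(b) If the chord condition holds and $\theta<1$, then agent 1 can be held to throughput $(\omega_-+\varepsilon)/n$.*

### 5.2 Asymmetric utilities

Keep the $n$ agents with value function $p$, and add any number of others. Their value functions come from a fixed finite list of admissible functions $q$, each with break-even load $B_q<B$. Define

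$$\underline\kappa(q)=\max_{0\le S\le B_q}\frac{Sq(S)}{p(S)},\qquad\overline\kappa(q)=\inf_{S>B}\frac{Sq(S)}{p(S)}.$$

The first quantity compares the gains of the two types on a lightly loaded link. The second compares their losses on an overloaded link.

**Theorem 4.** *Let $p$ be admissible.*

*(a) Suppose $\underline\kappa(q)<\overline\kappa(q)$ for every $q$ in the list. In every CCE, the added agents have total throughput $O(1/n)$, however many there are. Theorem 1 holds unchanged for the welfare and throughputs of the original agents.*

*(b) Suppose $\underline\kappa(q)>\overline\kappa(q)$ for some $q$. There are constants $m_0$ and $n_0$ with the following property. If $n\ge n_0$ and at least $m_0$ agents have value function $q$, then some CCE gives zero throughput to all but $n_0$ of the original agents. Their Jain index is $n_0/n$.*

If $q\le p$ everywhere, then $\underline\kappa(q)\le B_q<B\le\overline\kappa(q)$. Part (a) therefore covers agents that differ only by a larger $\alpha$, as in the asymmetric experiments of [22].

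Penalties of different shapes can fall under part (b). Take $p$ from $z^4$ and $q$ from $z^2$, both with $\alpha=1$ and $\beta=0.1$. Then $B_q\approx1.73$ and $B\approx1.84$. Since $Sq(S)/p(S)\to0$ as $S\to\infty$, we have $\overline\kappa(q)=0<\underline\kappa(q)$.

## 6 Related Work

**Learning in congestion control.** Even-Dar et al. [9] introduced social concavity. For their TCP games they established it only near equilibrium, and proved convergence for a particular algorithm. Dong et al. [8] turned the approach into a protocol. Our model and question come from Thaker et al. [22]. Ben Mazziane et al. [2] prove convergence of particular gradient methods in proportional allocation games. Arun et al. [1] show that delay jitter can cause starvation for a broad class of protocols. The starvation in Section 5 needs no measurement error.

**Coarse correlated equilibria of quantity competition.** Our game is a Cournot oligopoly with net price $p$. For linear demand, the mean quantities in a CCE are Nash quantities [9, 20], and this extends to several markets [11]. Gérard-Varet and Moulin [10] showed that correlation can improve on a duopoly equilibrium. Proposition 1 uses their general idea of perturbing a Nash equilibrium. Optimal CCEs of quadratic games are computed in [18, 7], and Maiti et al. [15] study CCEs of price competition. Shi and Zhang [21] study learning in Cournot games that need not be monotone. Theorem 1 shows that for an admissible price that is concave and nonlinear on $[0,B]$, an external regret bound alone cannot give convergence with many firms. We know of no earlier description of the attainable allocations for a general class of nonlinear prices.

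**Large populations.** Regret is known to control aggregate cost in many games [4], including nonatomic congestion games [3, 13]. In our setting, the analogous statement is that the load concentrates at $B$ (Lemma 1). That does not determine the shares, because an infinitesimal agent at load $B$ is indifferent among all rates. Theorem 1 is decided by individual payoffs of order $1/n^2$.

**Playing against learners.** Deng et al. [6] study an unconstrained optimizer facing a no-regret learner. Brown et al. [5] study outcomes when both sides have regret constraints. Theorem 3 computes an asymptotic max-min value in which all sides are constrained, and identifies an algorithm that attains it.

## 7 Conclusion

For many identical agents on one link, regret minimization gives a fairness guarantee well beyond socially concave utilities. Under the chord condition, we have described the attainable outcomes exactly in the limit, and the only restriction on the allocation is a lower bound on Jain's index. Without that condition, we have an outer bound and the exact criterion for equal shares, but not the exact set. The equality case of Theorem 4, distinct utilities that share the largest break-even load, and networks with several bottlenecks are not covered.

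## A The set of no-regret outcomes

For a CCE, write

$$\pi=\mathbb E\,p(S),\qquad F_i(y)=\mathbb E\,p(S-x_i+y),\qquad\gamma(S)=(B-S)p(S)\ge0.$$

Each $F_i$ is nonincreasing, and $\pi\le F_i(0)\le1$. The growth condition gives $2-p(s+y)\le e^{Ky}(2-p(s))$. Since $e^t-1\le2t$ on $[0,1]$,

$$p(s+y)\ge p(s)-2Ky\,(2-p(s))\qquad(0\le y\le1/K).\tag{4}$$

When $\bar w=1$, expanding the square shows that

$$4\omega-\|\omega+\theta w\|^2=4(1-\theta)-(\omega-2+\theta)^2-\theta^2\|w-1\|^2.\tag{5}$$

**Lemma 1.** *Every CCE satisfies $U_i\ge F_i(0)^2/(16K)$ and*

$$U+\mathbb E\gamma(S)=B\pi\le16KB^2/n.$$

*For each fixed $\delta>0$, the event $G=\{|S-B|\le\delta\}$ satisfies $\Pr(G^c)\le\mathbb E[2-p(S);G^c]=O(1/n)$, uniformly over CCEs.*

*Proof.* The identity follows from the definition of $\gamma$. Taking $y=0$ in Equation 2 gives $U_i\ge0$. Hence $\pi\ge0$ and $F_i(0)\ge0$. Equation 4 now gives $F_i(y)\ge F_i(0)-4Ky$ for $y\le1/K$.

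Take $y=F_i(0)/(8K)$. This rate is at most $B$, because $2=2-p(B)\le e^{KB}$. It yields $U_i\ge F_i(0)^2/(16K)$. Summing gives $n\pi^2/(16K)\le U\le B\pi$, so $\pi\le16KB/n$.

Outside $G$, $|p(S)|$ is bounded away from zero and $\gamma(S)\ge\delta|p(S)|$. Hence $1\le2-p(S)\le c_\delta\gamma(S)$ there, for a constant $c_\delta$. □

*Proof of Theorem 1(a).* Fix $\varepsilon\in(0,\theta/2)$. Consider the quotient $(p(s)-p(t))/(t-s)$, extended by $-p'(t)$ when $s=t$. It is continuous for $0\le s\le t$ with $t$ near $B$, and it is at least $\theta d$ when $t=B$. By compactness, we can choose $0<\delta<\min(\varepsilon,1/K,(B-1)/2)$ such that

$$|p'(t)|\le(1+\varepsilon)d,\qquad p(s)-p(t)\ge(\theta-\varepsilon)d\,(t-s)\tag{6}$$

whenever $|t-B|\le2\delta$ and $0\le s\le t$.

Let $0\le y\le\delta$. On $G$, Equation 6 with $t=S+y$ gives

$$p(S-x_i+y)\ge p(S)+(\theta-\varepsilon)d\,x_i-(1+\varepsilon)d\,y.$$

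Outside $G$, monotonicity and Equation 4 give

$$p(S-x_i+y)\ge p(S)-2Ky\,(2-p(S)).$$

Put $m_i=\mathbb E[x_i;G]$, $c_i=\pi+(\theta-\varepsilon)d\,m_i$ and $d'=(1+2\varepsilon)d$. By Lemma 1, for large $n$,

$$U_i\ge y\,(c_i-d'y)\qquad(0\le y\le\delta).$$

If $c_i>2d'\delta$, then $y=\delta$ gives $U_i>d'\delta^2$. This contradicts $U=O(1/n)$ for large $n$. We may therefore take $y=c_i/(2d')$, which gives $U_i\ge c_i^2/(4d')$.

Let $v_i=nm_i/B$. Since $\pi\ge U/B=\omega dB/n$, we have $c_i\ge\frac{dB}n(\omega+(\theta-\varepsilon)v_i)$. Summing over $i$ yields

$$\|\omega+(\theta-\varepsilon)v\|^2\le4(1+2\varepsilon)\,\omega.\tag{7}$$

In particular, $\omega$ and $\|v\|$ are bounded by constants depending only on $\theta$.

It remains to replace $v$ by $w$. On $G$ we have $S>1$ and $|B/S-1|\le\delta$. The contributions of $G^c$ to the coordinates of $w$ are nonnegative and sum to at most $n\Pr(G^c)=O(1)$. Therefore

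$$\|w-v\|\le\delta\|v\|+O(n^{-1/2}),\qquad\bar w=1-O(1/n).$$

Since $\varepsilon$ was arbitrary, $\hat w=w/\bar w$ satisfies $\|\hat w-w\|=o(1)$ and $\|\omega+\theta\hat w\|^2\le4\omega+o(1)$, uniformly over CCEs. By Equation 5, moving $(\omega,\hat w)$ a distance $o(1)$ toward $(2-\theta,1)$ puts it in $\mathcal E_n$. □

The converse uses agents that take turns sending a burst on top of equally shared background traffic.

**Lemma 2.** *Fix $\eta>0$ and $\lambda\in(0,1]$ with $p((1-\lambda)B)=\theta\lambda dB$. Let $a\in[\eta,\infty)^n$ have mean 1, and put $H=1-\lambda+\lambda\theta a$. Suppose that*

$$(1+\eta)\|\omega+H\|^2\le4\omega.$$

*For large $n$, some CCE has an outcome within $o(1)$ of $(\omega,\,1-\lambda+\lambda a)$, uniformly in $a$ and $\omega$.*

*Proof.* The hypothesis implies $\theta^2/4\le\omega\le4$ and $\|a\|=O(1)$. Hence $\max_ia_i=O(\sqrt n)$. Define

$$\omega_i=\omega\,\frac{(\omega+H_i)^2}{\|\omega+H\|^2},\qquad\rho_i=\frac{\omega_i-(1-\lambda)\omega}{\lambda a_i}.$$

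Both $(\omega_i)$ and $(a_i\rho_i)$ have mean $\omega$. Moreover,

$$\omega_i\ge(1+\eta)(\omega+H_i)^2/4,\tag{8}$$

so $\omega_i$ is bounded away from zero. Since $\omega_i=O(1+a_i^2)$ and $a_i\ge\eta$, we have $|\rho_i|=O(\sqrt n)$. Thus there are loads $S_i=B+o(1)$ with $p(S_i)=dB\rho_i/n$. All error terms below are uniform in $i$.

Every agent sends the background rate $b_0=(1-\lambda)B/n$. In addition, one agent is selected, agent $i$ with probability $a_i/n$, and it raises its rate to bring the load to $S_i$. For large $n$ all rates lie in $[0,B]$; when $\lambda=1$, this is because $\rho_i>0$. Then $\pi=\omega dB/n$, and

$$U_i=b_0\pi+\frac{a_i}n\big(\lambda B+o(1)\big)p(S_i)=(1+o(1))\,\frac{dB^2}{n^2}\,\omega_i.$$

Also $n\tau_i=(1+o(1))(1-\lambda+\lambda a_i)$. The outcome is therefore as claimed.

We now check Equation 2. Choose $\varepsilon>0$ with $(1-\varepsilon)(1+\eta)>1$. Choose $\delta>0$ with $|p'|\ge(1-\varepsilon)d$ on $[B-2\delta,B+2\delta]$, and let $0\le y\le\delta$. When agent $i$ is selected,

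$$p(S-x_i+y)\le p((1-\lambda)B-b_0)=p(S)+(1+o(1))\,\theta\lambda dB.$$

When another agent is selected,

$$p(S-x_i+y)\le p(S)+(1+o(1))\,d\,b_0-(1-\varepsilon)d\,y.$$

Averaging, and using $a_i/n=o(1)$, gives

$$F_i(y)\le(1+o(1))\,\frac{dB}n(\omega+H_i)-(1-\varepsilon-o(1))\,d\,y.$$

For large $n$ this is negative at $y=\delta$, so larger rates have negative payoff. Maximizing the resulting quadratic gives

$$\max_y\,yF_i(y)\le\frac{1+o(1)}{1-\varepsilon}\cdot\frac{dB^2}{4n^2}(\omega+H_i)^2.$$

By Equation 8, this is less than $U_i$ for large $n$. □

*Proof of Theorem 1(b) and (c).* If $\theta=1$, then $\mathcal E_n$ is the single point $(1,1)$. Both claims then follow from part (a) and the existence of a Nash equilibrium. Assume $\theta<1$.

For (b), the chord condition allows $\lambda=1$ in Lemma 2. Given a point of $\mathcal E_n$, move it a fixed fraction $t\in(0,1)$ of the way to $(2-\theta,1)$. Call the result $(\omega,a)$. Then $a_i\ge t$, and Equation 5 gives

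$$4\omega-\|\omega+\theta a\|^2\ge4t(1-\theta).$$

Since $\|\omega+\theta a\|^2\le16$, Lemma 2 applies with $\eta=t(1-\theta)/4$. The diameter of $\mathcal E_n$ is bounded independently of $n$, and $t$ is arbitrary. This proves (b).

For (c), the ratio in Equation 3 tends to 1 as $s\to B$. Its infimum is therefore attained at some $s=(1-\lambda)B$ with $\lambda>0$. Take $\omega=1$. Let the $a_i$ alternate between $1+t$ and $1-t$, with one coordinate equal to 1 if $n$ is odd. Then

$$\|1+H\|^2\le(2-\lambda(1-\theta))^2+t^2<4$$

for a small fixed $t>0$. Lemma 2 gives CCEs whose Jain index tends to $1/(1+\lambda^2t^2)<1$. □

## B Any number of agents

*Proof of Proposition 1.* Let every agent send $y^*<B/n$ in the symmetric equilibrium of Section 2, and put $s=(n-1)y^*$. A deviation to $y$ earns

$$f(y)=\frac{y}{y+s}R(y+s).$$

The function $R$ is concave on all of $[0,B]$, since its slope is 1 below capacity and nonpositive above it. Thus $f$ is strictly log-concave where it is positive, and $y^*$ is its unique maximizer.

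Let $\nu$ be the distribution in which a uniformly chosen agent sends alone at rate $b=\max(1,B-y^*)$. Each agent earns $R(b)/n$ under $\nu$. A deviation to $y^*$ earns at most $y^*/n$, because $p(b+y^*)\le0$.

We claim that $y^*<R(b)$. If $b=1$, this follows from $y^*<B/2<1$. Otherwise, concavity gives $R(B-y^*)\ge y^*/(B-1)>y^*$. Hence the gain $h(y)$ from deviating to $y$ under $\nu$ is negative near $y^*$.

Mix the equilibrium and $\nu$ with weights $1-\varepsilon$ and $\varepsilon$. The gain from deviating to $y$ is

$$(1-\varepsilon)(f(y)-f(y^*))+\varepsilon h(y).$$

This is negative near $y^*$. For small $\varepsilon>0$ it is also negative elsewhere, by compactness and uniqueness of the maximizer. All inequalities in Equation 2 are thus uniformly strict. They survive a small change in the selection probabilities of $\nu$, and such a change makes the throughputs unequal. □

*Proof of Theorem 2(a).* The function $p(S)-1/S$ is nonincreasing on $[1,\infty)$. In particular, $K\ge1$. Let $A$ be the event $\{p(S)\le\frac12,\ S\le3\}$.

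On $A$ we have $S>1$ and

$$p(S-x_i)-p(S)\ge\frac{x_i}{3S}.$$

Indeed, if $S-x_i\ge1$, the left side is at least $x_i/S^2$. Otherwise it is at least $\frac12$. Since $\pi\ge0$, it follows that $\mathbb E[x_i/S;A]\le3F_i(0)$. Lemma 1 and $B\le2$ give

$$\sum_iF_i(0)^2\le16KU\le(32K)^2/n.$$

Outside $A$ we have $\gamma(S)\ge1/(8K)$. If $p(S)>\frac12$, this holds because $|p'|\le2K$ on $[0,B]$, so that $B-S\ge1/(4K)$. If $S>3$, it holds because $\gamma(S)\ge p(2)-p(3)\ge\frac16$. Lemma 1 now gives $\Pr(A^c)\le512K^2/n$.

If $n<(32K)^2$, the bound $J\ge1/n$ suffices. Otherwise $\Pr(A^c)\le\min(\frac12,16K/\sqrt n)$. Then $\sum_i\tau_i\ge\frac12$, and the triangle inequality gives

$$\Big(\sum_i\tau_i^2\Big)^{1/2}\le\frac{96K}{\sqrt n}+\Pr(A^c)\le\frac{112K}{\sqrt n}.$$

Hence $J\ge(224K)^{-2}$. □

*Proof of Theorem 2(b).* Put $W=10D\sum_i\tau_i^2$. Then $W\le5D$, and the assumption on $J$ says that $10DnW\le1$. Define

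$$r_i=\frac{5D(\tau_i^2+W^2)}{\tau_i}\le\frac52D+10DnW^2\le\frac{15}2D\le\frac12.$$

Choose $S_i\in(1,B]$ with $R(S_i)=r_i$. With probability $\tau_i$, let agent $i$ send alone at rate $S_i$. The throughput vector is $\tau$. The utilities are $U_i=5D(\tau_i^2+W^2)$, so $U=W/2+5DnW^2\le W$.

Deviations to $y>B$ have nonpositive payoff. For $y\le B$, concavity gives

$$R(S_j+y)\le r_j-y\,\frac{1-r_j}{S_j-1}\le r_j-\frac y{2D}.$$

Since $1\le S_j+y\le\frac52$, we get $p(S_j+y)\le r_j-y/(5D)$. Using $\tau_i\le\frac12$,

$$yF_i(y)\le y\Big(\tau_i+U-\frac y{10D}\Big)\le\frac52D(\tau_i+W)^2\le U_i.\qquad\square$$

*Proof of Theorem 2(c).* The equation $p(B)=0$ reads $\beta D+\alpha BD^k=1$. Hence $\beta\le1/D$ and $\alpha D^k\le1$. With $z=S-1>0$,

$$|p'(S)|\le1+\beta+\alpha kz^{k-1}\le\frac2D+\frac kD\max(1,\alpha z^k)\le\frac{k+2}D\,(2-p(S)).$$

Part (a) with $K=(k+2)/D$, together with $J\ge1/n$, gives the lower bound.

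For the upper bound, we show that some CCE has $J\le400D^2+8/n$. This is trivial if $D>1/15$. Otherwise, let $m=\max(2,\lceil100D^2n\rceil)\le n$. Give every agent throughput $1/(2n)$, and give $m$ of them a further $1/(2m)$. Then $1/J=\frac34+\frac n{4m}$, so $m/n\le J\le4m/n$. Part (b) realizes this vector. □

## C Protecting one agent

The two attacks use the following observation. Fix a no-regret algorithm for agent 1, and let the others follow a schedule whose total rate is a constant $b$. Almost surely, every limit point of the empirical distribution puts $x_1$ on the maximizers of $y\,p(b+y)$.

Suppose that in every such limit point, each scheduled agent strictly prefers its payoff to that of every fixed rate. Then its regret is almost surely bounded above over all time. Choose a constant that bounds all these regrets with probability at least $1-\eta$. Let each scheduled agent switch permanently to exponential weights if its regret exceeds that constant. The resulting algorithms are no-regret against all opponents. Against agent 1, they never switch with probability at least $1-\eta$. It therefore suffices to verify the strict inequalities.

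*Proof of Proposition 2.* Agents 2 and 3 alternate in sending at rate 1. Any maximizer $a$ of $y\,p(1+y)$ lies in $(0,D)$, so agent 1 has throughput less than $D$. The first-order condition and concavity give

$$R(1+a)=a(1+a)\,|R'(1+a)|\ge(1+a)(1-R(1+a)).$$

Hence $p(1+a)\ge1/(2+a)$. Each scheduled agent earns at least $1/(4+2D)$, which exceeds $D$ when $D\le1/5$.

A deviation to $y$ earns at most $\frac y2(1+p(1+y))$. This is at most $D$ for $y\le D$. For $y>D$, concavity gives $R(1+y)\le1-y/D$. The deviation then earns at most

$$\frac{y\,\big(2-y(1-D)/D\big)}{2(1+y)}\le\frac D{2(1-D)}\le D.\qquad\square$$

*Proof of Theorem 3(b).* Choose $\omega\in(\omega_-,\omega_+)$ with $\omega<\omega_-+\varepsilon$. Then $(\omega+\theta)^2<4\omega$. The other $n-1$ agents take turns sending at rate $b=B-2\omega B/n$.

Agent 1's payoff is positive only for $0<y<2\omega B/n$. On that interval, $p(b+y)=(1+o(1))\,d\,(2\omega B/n-y)$ uniformly. Every maximizer $a$ therefore satisfies

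$$a=(1+o(1))\frac{\omega B}n,\qquad p(b+a)=(1+o(1))\frac{\omega dB}n.$$

Agent 1's throughput is $(1+o(1))\omega/n$. Each scheduled agent earns $(1+o(1))\,\omega dB^2/n^2$.

Fix a small $\varepsilon'>0$, and choose $\delta>0$ with $|p'|\ge(1-\varepsilon')d$ on $[B-2\delta,B+2\delta]$. On a scheduled agent's own turn, bound the value of a packet by $1=\theta dB$. For $y\le\delta$ this gives

$$F_i(y)\le(1+o(1))\frac{dB}n(\theta+\omega)-(1-\varepsilon'-o(1))\,d\,y.$$

As in Lemma 2, every deviation earns at most

$$\frac{1+o(1)}{1-\varepsilon'}\cdot\frac{dB^2}{4n^2}(\omega+\theta)^2.$$

This is strictly less than the scheduled payoff for small $\varepsilon'$ and large $n$. □

*Proof of Theorem 3(a).* Let $\mu_t$ be the empirical distribution of play, and let $\mathcal L$ be its compact set of limit points. Almost surely, all members of $\mathcal L$ are CCEs. Put $f_\mu(y)=y\,\mathbb E_\mu p(S-x_1+y)$. Let $Y$ be the compact set of rates that maximize $f_\mu$ for some $\mu\in\mathcal L$.

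For fixed $n$, the functions $f_\mu$ are uniformly Lipschitz. For each $\zeta>0$, the conditional probability that $x_1^t$ is more than $\zeta$ suboptimal for $f_{\mu_{t-1}}$ is therefore $O\big(e^{-\zeta(t-1)/(2\sqrt t)}\big)$. These probabilities are summable. By the Borel–Cantelli lemma, almost surely every accumulation point of $(x_1^t)$ lies in $Y$. Thus $x_1\ge y_*:=\min Y$ almost surely under every member of $\mathcal L$.

Take $\mu\in\mathcal L$ for which $y_*$ is a maximizer, and use the notation of Appendix A for $\mu$. Since $x_1\ge y_*$, monotonicity and Theorem 1(a) give

$$F_1(y_*)\ge\pi\ge U/B\ge(\omega_--o(1))\,dB/n.\tag{9}$$

Choose $\delta$ as in Equation 6, for a small $\varepsilon'>0$ in place of $\varepsilon$. Equation 7 gives $m_1=O(n^{-1/2})$. By Markov's inequality and Lemma 1, the event $G'=G\cap\{x_1\le\delta\}$ satisfies $\mathbb E[2-p(S);G'^c]=o(1)$.

Consider the map $y\mapsto p(S-x_1+y)$ on $[0,\delta]$. On $G'$ it has Lipschitz constant at most $(1+\varepsilon')d$. Elsewhere, its Lipschitz constant is at most $Ke^{K\delta}(2-p(S))$. For large $n$, it follows that $F_1$ is $(1+2\varepsilon')d$-Lipschitz on $[0,\delta]$.

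If $y_*<\delta$, optimality against slightly larger rates gives $F_1(y_*)\le(1+2\varepsilon')d\,y_*$. By Equation 9,

$$y_*\ge\frac{(\omega_--o(1))B}{(1+2\varepsilon')\,n}.$$

For large $n$, this also holds if $y_*\ge\delta$. Under any $\nu\in\mathcal L$, agent 1's throughput is at least $y_*\,\nu(G)/(B+\delta)$. Since $\nu(G)=1-O(1/n)$ and $\delta<\varepsilon'$, taking $\varepsilon'$ small proves the claim. □

## D Asymmetric utilities

*Proof of Theorem 4(a).* For each $q$, choose $\kappa_q$ strictly between $\underline\kappa(q)$ and $\overline\kappa(q)$. The continuous function $\kappa_qp(S)-Sq(S)$ is positive on each of $[0,B_q]$, $(B_q,B]$ and $(B,\infty)$. On the last interval it is at least $(\overline\kappa(q)-\kappa_q)|p(S)|$. Hence there is $c>0$ such that, for all $S$ and all $q$ in the list,

$$p(S)\ge Sq(S)/\kappa_q+c\,(2-p(S)).$$

Let $\sigma_q$ be the fraction of the load sent by agents of type $q$, taken to be zero when $S=0$. Let $\sigma=\sum_q\sigma_q$. The agents of type $q$ have total utility $\mathbb E[\sigma_qSq(S)]\ge0$. Multiplying the last inequality by $\sigma_q$ and summing gives

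$$\mathbb E[\sigma p(S)]\ge c\,\mathbb E[\sigma(2-p(S))].$$

The welfare of the original agents is $U=\mathbb E[(1-\sigma)(Bp(S)-\gamma(S))]$. Therefore

$$U+\mathbb E[(1-\sigma)\gamma(S)]+cB\,\mathbb E[\sigma(2-p(S))]\le B\pi.$$

Every term on the left is nonnegative, so $\pi\ge0$. The deviation used in Lemma 1 again gives $U\ge n\pi^2/(16K)$. Hence $\pi\le16KB/n$, and each term on the left is $O(1/n)$.

It follows that $\mathbb E\sigma=O(1/n)$, which bounds the throughput of the added agents. We also obtain

$$U\le B\pi=O(1/n),\qquad\mathbb E[2-p(S);G^c]=O(1/n),\qquad\bar w=1-O(1/n).$$

These are the only consequences of Lemma 1 used to prove Theorem 1(a), so that proof applies. In the constructions for Theorem 1(b) and (c), the load is always $B+o(1)$, which exceeds every $B_q$. The added agents can therefore remain silent without regret. □

*Proof of Theorem 4(b).* Choose $S_1\in(0,B_q)$ and $S_2>B$ with

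$$\frac{S_1q(S_1)}{p(S_1)}>\frac{S_2q(S_2)}{p(S_2)}.$$

Let $t\in(0,1)$ solve $tS_1q(S_1)+(1-t)S_2q(S_2)=0$. The displayed inequality then says that

$$\Delta:=t\,p(S_1)+(1-t)\,p(S_2)<0.$$

Choose $\zeta\in(0,1)$ with $\zeta+(1-\zeta)\tilde q(B)<0$ for every $\tilde q$ in the list. Then choose $n_0$ with $\zeta\Delta+(1-\zeta)\,p(B-B/n_0)<0$, and put $m_0=\lceil S_2/M\rceil$.

Define a distribution as follows, with all unmentioned agents silent.

- With probability $1-\zeta$, a fixed set of $n_0$ original agents share the load $B$ equally.
- With probabilities $\zeta t$ and $\zeta(1-t)$, a fixed set of $m_0$ agents of type $q$ share the loads $S_1$ and $S_2$ equally, respectively.

Every agent has expected utility zero. If an original agent deviates, its expected value per packet is at most $\zeta\Delta+(1-\zeta)\,p(B-B/n_0)<0$. If an added agent of type $\tilde q$ deviates, its expected value per packet is at most $\zeta+(1-\zeta)\tilde q(B)<0$. The distribution is therefore a CCE. Exactly $n_0$ original agents have positive throughput, and their throughputs are equal. □
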